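\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}

\title{A Short Proof of the Verification Theorem for\\ Zero-Sum Games with Impulse Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Mguni's verification theorem for zero-sum games in which two players steer a jump-diffusion by impulse controls. The proof is one inequality about a single play, obtained from It\^o's formula and Fatou's lemma and applied once for each player. It assumes integrable payments and a $C^{1,2}$ candidate in the domain of the generator. The uniform integrability condition, printed for the negative part of the candidate only, is taken to cover both parts; an example shows that the theorem is false otherwise. The same inequality shows, without a dynamic programming principle, that a smooth value solves the double obstacle quasi-variational inequality, provided that there is a saddle point in feedback form, ties go to the minimiser and the differential term is continuous. It also yields a corrected verification theorem for Nash equilibria.
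\end{abstract}

\textbf{Keywords}: \textit{Impulse control, Stochastic Differential Games, Jump-diffusion, Verification Theorem, Quasi-variational Inequality}.

\section{Introduction}

A firm that buys market share through advertising pays a fixed charge for every campaign, however small. Two such firms act at isolated moments, and their rivalry is a stochastic differential game in which both sides use impulse controls. Mguni \cite{Mgu18} studies this game when the state is a jump-diffusion. His central result is a verification theorem \cite[Theorem 5.1]{Mgu18}: a smooth function that lies between the two intervention obstacles and satisfies suitable differential, boundary and integrability conditions is the value of the zero-sum game, and the controls read off from it form a saddle point. As a by-product he states that a smooth value solves a double obstacle quasi-variational inequality (QVI) \cite[Theorem 4.1]{Mgu18}.

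This paper derives both statements, with the corrections described below, from one lemma which mentions neither strategies nor obstacles.

\subsection*{Background Material}

For one controller, verification for jump-diffusions is treated by \O ksendal and Sulem \cite[Theorem 6.2]{OS07}; see also \cite{Chr14} for an approach through superharmonic functions. For two controllers and a diffusion, Cosso \cite{Cos13} proved that the zero-sum game has a value and that this value is the unique viscosity solution of the QVI. His route passes through regularity estimates and a dynamic programming principle, and does not assume smoothness.

The proof in \cite{Mgu18} recasts the game as one of singular control, sums It\^o's formula over the interventions of one player, and passes to the limit with the help of a H\"older estimate for the intervention operator. It then treats the equilibrium pair separately.

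The most economical proofs we know for impulse games are those of A\"id, Basei, Callegaro, Campi and Vargiolu \cite[Theorem 3.3]{ABCCV20} and their descendants \cite{BCG22,CD20}, all for diffusions. They stop the process at a time depending on two parameters and estimate the running term and the impulse sums one at a time. They remove the parameters by dominated convergence, assuming that $\sup_s|X_s|$ has all moments, and then go through the computation again with equalities. They also smooth the candidate, because they allow it to be only piecewise $C^2$. We keep the $C^{1,2}$ hypothesis of \cite{Mgu18} and claim no saving on that step.

\subsection*{Contribution}

We add the accumulated payments to the candidate before estimating anything. The sum is then a local martingale plus a decreasing process, and one application of Fatou's lemma finishes the argument. There is no singular control, no limit in the number of interventions, no moment bound on the state and no separate treatment of the equilibrium pair. We also do without three hypotheses of \cite{Mgu18}: that the value exists and is smooth, that the costs are affine, and that the free boundary is Lipschitz. To obtain the QVI we replace dynamic programming by three opening moves: act, pass and wait.

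The mechanism is not new. It is the martingale optimality principle \cite{DV73}, used with local martingales for controlled jump processes in \cite{HJM19}, and its form for impulse games is the heuristic calculation of \cite[Remark 3.5]{ABCCV20}. The opening moves are the one-stage deviations of game theory \cite{FT91}, invoked informally in \cite[Section 3.1]{ABCCV20}. What we add is a complete argument, with jumps and exit from a domain, that is hardly longer than those heuristics.

Three statements of \cite{Mgu18} are false as printed, and we prove them in corrected form.
\begin{itemize}
\item In the verification theorem, condition (T3) is printed for $\phi^-$ only. It is needed for $\phi^+$ too (Example \ref{ex:horn}).
\item The QVI can fail for a smooth value if there is no equilibrium (Example \ref{ex:noeq}). We assume that the equilibrium controls mentioned in that theorem exist in feedback form. We also give ties to the minimiser and assume that the differential term is continuous.
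\item The non-zero-sum theorem lacks a condition on the rival's impulses (Example \ref{ex:nash}). We use the one from \cite{ABCCV20}.
\end{itemize}

\subsection*{Organisation}

Section \ref{sec:duo} recalls the motivating problem and Section \ref{sec:game} sets up the game. Section \ref{sec:main} presents the main results, Section \ref{sec:zero} proves them, and Section \ref{sec:nonzero} treats non-zero-sum payoffs. Section \ref{sec:ex} contains the examples. The appendix compares our hypotheses with the original ones. Theorems \ref{thm:qvi}, \ref{thm:ver} and \ref{thm:nash} carry the same numbers as their counterparts in \cite{Mgu18}.

\section{A Duopoly Investment Problem}\label{sec:duo}

In the model of \cite{Mgu18} the state is the pair of market shares of two firms, and it moves under Brownian noise and Poisson shocks. A campaign of size $z$ adds $z$ to the share of Firm $i$ and costs $\lambda_iz+\kappa_i$, with $\kappa_i>0$. If each firm gains what the other loses, the game is zero-sum. If each has its own profit function, one looks for a Nash equilibrium. We work with the general game and do not revisit the explicit formulas proposed in \cite{Mgu18} for this model.

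\section{Description of the Game}\label{sec:game}

\subsection*{Canonical Description}

Fix $T<\infty$ and an open set $S\subset\R^p$, and put $Q=[0,T)\times S$. A filtered probability space satisfying the usual conditions carries a Brownian motion $B$ and an independent Poisson random measure $N$ with intensity $ds\,\nu(de)$. Between interventions the state obeys
\begin{equation}\label{eq:sde}
dX_s=\mu(s,X_s)\,ds+\sigma(s,X_s)\,dB_s+\int\gamma(X_{s-},e)\,\tilde N(ds,de),
\end{equation}
where $\tilde N$ is the compensated measure.

A \emph{play} from $y=(t,x)\in Q$ is specified by stopping times $t\le\theta_1\le\theta_2\le\cdots$, of which almost surely only finitely many are finite. At a finite time $\theta_k$ one of the players applies an impulse $z_k\in\cZ$; the mover and the impulse are $\mathcal F_{\theta_k}$-measurable. The state moves from $x_k$ to $\Gamma(x_k,z_k)$, where $x_k$ is its position after any Poisson jump and any earlier intervention at that instant. We write $Y_s=(s,X_s)$, with $X_s$ the state after all interventions at time $s$. The play ends, and no further intervention is made, as soon as the pair (time, state) leaves $Q$. This happens at a time $\tau_S\le T$.

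Player I minimises and player II maximises
\[
J=\E\big[\Pi_{\tau_S}+G(Y_{\tau_S})\big],\qquad
\Pi_s=\int_t^sf(Y_r)\,dr+\sum_{\theta_k\le s}p_k,
\]
where $p_k=c(\theta_k,z_k)$ if player I moves and $p_k=-\chi(\theta_k,z_k)$ if player II moves. The play is \emph{admissible} if
\[
\E\Big[\int_t^{\tau_S}|f(Y_r)|\,dr+\sum_k|p_k|+|G(Y_{\tau_S})|\Big]<\infty .
\]

\subsection*{Standing Assumptions}

All data are Borel. The maps $\mu$, $\sigma$ and $x\mapsto\gamma(x,\cdot)\in L^2(\nu)$ are Lipschitz in $x$ and of linear growth, uniformly in time. Each player may have a separate $\cZ$ and $\Gamma$; we do not show this in the notation.

We fix sets $\cU$ and $\cV$ of non-anticipative strategies, and a convention for ties, such that each pair $(u,v)\in\cU\times\cV$ generates an admissible play from each $y\in Q$. Its payoff is $J[y;u,v]$. The pair $(\hat u,\hat v)$ is a \emph{saddle point} if
\[
J[y;\hat u,v]\le J[y;\hat u,\hat v]\le J[y;u,\hat v]\qquad\text{for all }y\in Q,\ u\in\cU,\ v\in\cV .
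\]
A \emph{feedback rule} $(A,\zeta)$ consists of a relatively closed set $A\subset Q$ and a Borel map $\zeta:A\to\cZ$. It applies the impulse $\zeta(y')$ whenever the current position $y'$ lies in $A$.

\subsection*{Notation}

For a function $\phi$ on $[0,T]\times\R^p$ put
\begin{align*}
R\phi(s,x,e)&=\phi(s,x+\gamma(x,e))-\phi(s,x)-\nabla\phi(s,x)\cdot\gamma(x,e),\\
\cL\phi&=\mu\cdot\nabla\phi+\tfrac12\operatorname{tr}(\sigma\sigma^{\top}\nabla^2\phi)+\int R\phi\,d\nu,
\qquad H\phi=\partial_s\phi+\cL\phi+f,\\
\cM_1\phi(s,x)&=\inf_{z\in\cZ}\big[\phi(s,\Gamma(x,z))+c(s,z)\big],\qquad
\cM_2\phi(s,x)=\sup_{z\in\cZ}\big[\phi(s,\Gamma(x,z))-\chi(s,z)\big].
\end{align*}
The $k$th intervention changes $\phi$ by $\Delta_k\phi=\phi(\theta_k,\Gamma(x_k,z_k))-\phi(\theta_k,x_k)$. A function $\psi$ is \emph{uniformly integrable along a play} if the family $\psi(Y_\tau)$, indexed by the stopping times $t\le\tau\le\tau_S$, is uniformly integrable.

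\begin{definition}
A Borel function $\phi$ on $[0,T]\times\R^p$ is \emph{smooth} if it is $C^{1,2}$ on $Q$, continuous on $\bar Q$ and in the domain of $\cL$. The last phrase means that $\int|R\phi|\,d\nu$ is finite on $Q$ and, along every play, is almost surely integrable in time up to the exit from any compact subset of $Q$.
\end{definition}

The domain condition is what allows It\^o's formula to be written in terms of $\cL$. It is automatic if $\phi$ grows at most quadratically.

\section{Main Results}\label{sec:main}

The principal result is the verification theorem, Theorem \ref{thm:ver} below, which leads from a smooth candidate to a saddle point. The following theorem goes in the opposite direction.

For it we give ties to player I, as the order of $\max$ and $\min$ in \eqref{eq:qvi} reflects; player II may then respond to the new state. We also assume that $\cU$ and $\cV$ let a player make one of three \emph{opening moves} and then return to the equilibrium rule: to act at once with a given impulse, to pass and let the opponent move first, or to wait until the state leaves a given box.

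\begin{theorem}\label{thm:qvi}
Under these conventions, let the feedback rules $\hat u=(A_1,\zeta_1)$ and $\hat v=(A_2,\zeta_2)$ form a saddle point. Let $V$ be the value on $Q$, extended by $V=G$ off $Q$. If $V$ is smooth and $HV$ is continuous on $Q$, then
\begin{equation}\label{eq:qvi}
\max\big\{\min[-HV,\;V-\cM_2V],\;V-\cM_1V\big\}=0\quad\text{on }Q.
\end{equation}
Moreover, in the play $(\hat u,\hat v)$ each intervention of player I has $\Delta_kV=-c(\theta_k,z_k)$, and each intervention of player II has $\Delta_kV=\chi(\theta_k,z_k)$.
\end{theorem}

\section{A HJBI Equation for Zero-Sum Games}\label{sec:zero}

\subsection*{Preliminaries}

We use two standard facts of stochastic calculus \cite[Chapter II]{IW89}. The first is It\^o's formula. Let $\phi$ be smooth. Up to the exit of $Y$ from a compact subset of $Q$, the process
\[
M_s=\int_t^s\nabla\phi(Y_r)\cdot\sigma(Y_r)\,dB_r+\int_t^s\!\!\int\big[\phi(r,X_{r-}+\gamma(X_{r-},e))-\phi(r,X_{r-})\big]\tilde N(dr,de)
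\]
is a local martingale, and $d\phi(Y_s)=(\partial_s+\cL)\phi(Y_s)\,ds+dM_s$ between interventions.\footnote{A jump may land where $\phi$ is not differentiable. To allow for this, write $\phi$ as a compactly supported $C^{1,2}$ function plus a function that vanishes near the compact set. The usual formula applies to the first. The second changes only by jumps, and for it the formula just says that $N=\tilde N+dr\,\nu(de)$.} The second is quasi-left-continuity: if stopping times $\tau_n$ increase to $\tau$, then almost surely $N$ has no atom at time $\tau$ on the event that $\tau_n<\tau$ for all $n$.

In the lemma the payments $p_k$ may be arbitrary $\mathcal F_{\theta_k}$-measurable random variables.

\begin{lemma}\label{lem:play}
Let $\phi$ be smooth, and fix an admissible play from $y$ along which $\phi^-$ is uniformly integrable. Suppose that almost surely $\phi(Y_{\tau_S})=G(Y_{\tau_S})$ and
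\begin{equation}\label{eq:signs}
H\phi(Y_s)\le0\ \text{ for a.e. }s<\tau_S,\qquad \Delta_k\phi+p_k\le0\ \text{ for every intervention}.
\end{equation}
Then $J\le\phi(y)$. If instead both inequalities in \eqref{eq:signs} are reversed and $\phi^+$ is uniformly integrable, then $J\ge\phi(y)$.
\end{lemma}

\begin{proof}
The second claim is the first applied to $-\phi$, $-f$, $-G$ and $-p_k$.

Let $O_n\uparrow Q$ be relatively open sets with compact closure in $Q$, and let $\tau_n$ be the first time that $Y_s\notin O_n$. Add the increments $\Delta_k\phi$ and the payments $\Pi$ to It\^o's formula. For $t\le s\le\tau_n$ this gives
\begin{equation}\label{eq:identity}
\Pi_s+\phi(Y_s)=\phi(y)+M_s+\int_t^sH\phi(Y_r)\,dr+\sum_{\theta_k\le s}(\Delta_k\phi+p_k).
\end{equation}
By \eqref{eq:signs} the right side is at most $\phi(y)+M_s$. Choose a stopping time $\tau_n'\le\tau_n$ such that $M$ stopped at $\tau_n'$ is a martingale and $\mathbb P(\tau_n'<\tau_n)\le2^{-n}$. Then
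\[
\E[Z_n]\le\phi(y),\qquad\text{where } Z_n=\Pi_{\tau_n'}+\phi(Y_{\tau_n'}).
\]

Almost surely $\tau_n'=\tau_n$ for large $n$, and $\lim_nY_{\tau_n}$ lies outside every $O_m$, hence outside $Q$. If the $\tau_n$ are eventually constant, they therefore equal $\tau_S$. If not, $N$ has no atom at their limit, so the state reaches $\partial Q$ continuously and the play ends there. In both cases $Z_n\to\Pi_{\tau_S}+G(Y_{\tau_S})$. The $Z_n^-$ are uniformly integrable, by admissibility and the hypothesis on $\phi^-$. Fatou's lemma gives $J\le\phi(y)$.
\end{proof}

\begin{theorem}[Verification theorem for zero-sum games]\label{thm:ver}
Let $\phi$ be smooth, $\hat u\in\cU$ and $\hat v\in\cV$. Suppose that the following hold for all starting points and all $u\in\cU$, $v\in\cV$, almost surely where appropriate.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\cM_2\phi\le\phi\le\cM_1\phi$ on $Q$.
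\item Along the play $(\hat u,v)$, $H\phi(Y_s)\le0$ for a.e. $s<\tau_S$.
\item Along the play $(u,\hat v)$, $H\phi(Y_s)\ge0$ for a.e. $s<\tau_S$.
\item Along both plays, $\phi(Y_{\tau_S})=G(Y_{\tau_S})$.
\item The interventions made by $\hat u$ have $\Delta_k\phi=-c(\theta_k,z_k)$, and those made by $\hat v$ have $\Delta_k\phi=\chi(\theta_k,z_k)$.
\item[\textup{(T)}] $\phi^-$ is uniformly integrable along $(\hat u,v)$, and $\phi^+$ along $(u,\hat v)$.
\end{enumerate}
Then $(\hat u,\hat v)$ is a saddle point and, for every $y\in Q$,
\[
\phi(y)=J[y;\hat u,\hat v]=\inf_{u\in\cU}\sup_{v\in\cV}J[y;u,v]=\sup_{v\in\cV}\inf_{u\in\cU}J[y;u,v].
\]
\end{theorem}

Conditions (ii), (iii) and (v) are imposed along plays, as in \cite{Mgu18}. They follow from pointwise conditions when the continuation regions $D_1=\{\phi<\cM_1\phi\}$ and $D_2=\{\phi>\cM_2\phi\}$ are open in $Q$.

\begin{corollary}\label{cor}
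Let $\phi$ be smooth, satisfy \textup{(i)} and equal $G$ off $Q$. Suppose that $D_1$ and $D_2$ are open in $Q$, with $H\phi\le0$ on $D_1$ and $H\phi\ge0$ on $D_2$. Let $\zeta_i$ be a Borel selection of impulses attaining $\cM_i\phi$ on $Q\setminus D_i$. If the rules $\hat u=(Q\setminus D_1,\zeta_1)$ and $\hat v=(Q\setminus D_2,\zeta_2)$ belong to $\cU$ and $\cV$ and \textup{(T)} holds, then they form a saddle point and $\phi$ is the value.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:ver}]
In the play $(\hat u,v)$, an intervention of player I has $\Delta_k\phi+p_k=0$ by (v). An intervention of player II has $\Delta_k\phi+p_k\le(\cM_2\phi-\phi)(\theta_k,x_k)\le0$ by (i). Together with (ii), (iv) and (T), Lemma \ref{lem:play} gives $J[y;\hat u,v]\le\phi(y)$.

In the play $(u,\hat v)$, an intervention of player II has $\Delta_k\phi+p_k=0$, and one of player I has $\Delta_k\phi+p_k\ge(\cM_1\phi-\phi)(\theta_k,x_k)\ge0$. With (iii), the lemma gives $J[y;u,\hat v]\ge\phi(y)$.

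Taking $u=\hat u$ and $v=\hat v$ shows that $J[y;\hat u,\hat v]=\phi(y)$. Finally,
\[
\inf_u\sup_vJ\le\phi(y)\le\sup_v\inf_uJ\le\inf_u\sup_vJ.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Player $i$'s rule keeps the state in $D_i$ except at intervention times, which gives (ii) and (iii). It acts only where $\phi=\cM_i\phi$, and with an impulse that attains $\cM_i\phi$, which gives (v).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:qvi}]
Fix $y=(t,x)\in Q$. Once both players follow their rules, the play depends only on the current position and the later increments of $(B,N)$. By the strong Markov property, the payoff of an opening move is therefore the expectation of the payments during the move plus $V$ at the position reached. Neither player can gain by such a move.

\emph{Act.} If player I opens with $z$, the payoff is $V(t,\Gamma(x,z))+c(t,z)$. This is at least $V(y)$, with equality if $y\in A_1$ and $z=\zeta_1(y)$. If $y\notin A_1$ and player II opens with $z$, the payoff is $V(t,\Gamma(x,z))-\chi(t,z)$. This is at most $V(y)$, with equality if $y\in A_2$ and $z=\zeta_2(y)$. We obtain the last assertion of the theorem, and also
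\begin{equation}\label{eq:act}
V\le\cM_1V\text{ on }Q,\qquad V=\cM_1V\text{ on }A_1,\qquad V\ge\cM_2V\text{ off }A_1.
\end{equation}

\emph{Pass.} If $y\in A_2$ and player I passes, the payoff is $V(t,\Gamma(x,\zeta_2(y)))-\chi(t,\zeta_2(y))$, which must be at least $V(y)$. Hence
\begin{equation}\label{eq:pass}
V\le\cM_2V\text{ on }A_2.
\end{equation}

\emph{Wait.} Suppose that $y\notin A_1$ and $HV(y)>0$. Choose $\varepsilon>0$, $h>0$ and an open ball $S'$ around $x$ such that $[t,t+h]\times\bar S'$ lies in $Q\setminus A_1$ and $HV\ge\varepsilon$ on it. Let player II wait until the exit time $\theta$ from the box $Q'=[0,t+h)\times S'$. Then $\theta>t$, and nobody intervenes before $\theta$. Let $Y_\theta$ denote here the exit position before any intervention. The variable $V(Y_\theta)$ is integrable, being the conditional expectation of the remaining payoff of an admissible play, and $V$ is bounded on $Q'$. So the second half of Lemma \ref{lem:play} applies with $(Q',f-\varepsilon,V)$ in place of $(Q,f,G)$, and gives
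\[
\E\Big[\int_t^\theta f(Y_s)\,ds+V(Y_\theta)\Big]\ge V(y)+\varepsilon\,\E[\theta-t]>V(y).
\]
Player II would gain, which is impossible. The same argument for player I uses the first half of the lemma. Hence
\begin{equation}\label{eq:wait}
HV\le0\text{ off }A_1,\qquad HV\ge0\text{ off }A_2.
\end{equation}

By \eqref{eq:act}--\eqref{eq:wait}, both entries of the maximum in \eqref{eq:qvi} are at most $0$ everywhere. The second entry vanishes on $A_1$, and the first is at least $0$ off $A_1$.
\end{proof}

\section{A HJBI Equation for Non-Zero-Sum Games}\label{sec:nonzero}

Now player $i$ has a running gain $f_i$, a terminal gain $G_i$ and an intervention cost $c_i$, and maximises the corresponding payoff $J_i$. Its payments are $p_k=-c_i(\theta_k,z_k)$ at that player's own interventions and $p_k=0$ at the rival's. Plays are assumed admissible for both payoffs. Put $H_i\phi=\partial_s\phi+\cL\phi+f_i$ and, in this section and Example \ref{ex:nash}, $\cM_i\phi(s,x)=\sup_z[\phi(s,\Gamma(x,z))-c_i(s,z)]$. The next result is a version, for jump-diffusions and smooth candidates, of \cite[Theorem 3.3]{ABCCV20}.

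\begin{theorem}[Verification theorem for non-zero-sum games]\label{thm:nash}
Let $(\hat u,\hat v)\in\cU\times\cV$. For $i=1,2$ let $\phi_i$ be smooth, with $\phi_i\ge\cM_i\phi_i$ on $Q$ and $\phi_i=G_i$ off $Q$, and suppose the following.
\begin{enumerate}[label=\textup{(\roman*$'$)}]
\item Along every play in which the rival of player $i$ keeps to the pair $(\hat u,\hat v)$, we have $H_i\phi_i(Y_s)\le0$ for a.e. $s<\tau_S$, the rival's interventions leave $\phi_i$ unchanged, and $\phi_i^-$ is uniformly integrable.
\item Along the play $(\hat u,\hat v)$, we have $H_i\phi_i(Y_s)=0$ for a.e. $s<\tau_S$, player $i$'s interventions have $\Delta_k\phi_i=c_i(\theta_k,z_k)$, and $\phi_i^+$ is uniformly integrable.
\end{enumerate}
Then $(\hat u,\hat v)$ is a Nash equilibrium and $\phi_i=J_i[\,\cdot\,;\hat u,\hat v]$ on $Q$.
\end{theorem}

\begin{proof}
In a play as in (i$'$), $\Delta_k\phi_i+p_k$ is zero at the rival's interventions and at most $\cM_i\phi_i-\phi_i\le0$ at those of player $i$. So $J_i\le\phi_i$ by Lemma \ref{lem:play}. Along $(\hat u,\hat v)$ all these terms vanish, and the second half of the lemma gives $J_i\ge\phi_i$.
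\end{proof}

\section{Examples}\label{sec:ex}

The examples explain the three corrections. They are not used in the proofs. In all of them $\Gamma(x,z)=x+z$.

\begin{example}[Uniform integrability of $\phi^-$ is not enough]\label{ex:horn}
We use a phenomenon found by Cranston and McConnell \cite{CM83}: conditioned Brownian motion has finite expected lifetime in a planar domain of finite area. Let $X$ be Brownian motion in $S=\{x_1>-1,\ |x_2|<e^{-x_1}\}$, and take $f=G=0$, $\cZ=\{0\}$ and $c=\chi=1$. The value is $0$.

Map $S$ conformally onto the upper half-plane by $F$. By Carath\'eodory's theorem $F$ extends to a homeomorphism of the closures in the Riemann sphere, and we may take $F(\infty)=\infty$. Then $h=\operatorname{Im}F$ is positive and harmonic in $S$, and vanishes continuously on $\partial S$. Let $h_r(x)$ be the expectation of $h(X_r)$ for the motion started at $x$ and killed on $\partial S$, so that $h_r\le h$. By conformal invariance of the Green function,
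\[
\int_0^\infty h_r(x)\,dr=\frac1{2\pi}\int_S\log\Big(1+\frac{4h(x)h(x')}{|F(x)-F(x')|^2}\Big)h(x')\,dx'.
\]
The integrand has a logarithmic singularity at $x'=x$. Away from it the integrand is bounded, since $\log(1+a)\le a$ and $h(x')\le h(x)+|F(x)-F(x')|$. As $S$ has finite area, the integral is finite. We can therefore choose $T$ with $h_T(0)<h(0)$.

The function $\phi(t,x)=h(x)-h_{T-t}(x)$, extended by $0$ off $Q$, is smooth. It satisfies $0\le\phi\le h$, $H\phi=0$ and $\cM_2\phi<\phi<\cM_1\phi$. With $\hat u$ and $\hat v$ idle, (i)--(v) hold and $\phi^-=0$. Condition (T4) of \cite{Mgu18} holds too, because $\phi$ and $\cL\phi=-\partial_t\phi$ are nonnegative solutions of the backward heat equation and so give supermartingales. Yet $\phi(0,0)>0$ is not the value.
\end{example}

\begin{example}[A smooth value that does not solve the QVI]\label{ex:noeq}
Let $S=\R$, $\mu=\sigma=\gamma=0$, $\cZ=[0,\infty)$, $c=1+z$ and $\chi=2+z$. Put
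\[
\ell(x)=\log(1+(x^+)^3),\quad \phi(t,x)=\cos^2(t\ell(x))-x,\quad f=x^--\partial_t\phi,\quad G=\phi(T,\cdot).
\]
The functions $f$ and $G$ are Lipschitz in $x$, uniformly in $t$, as required in \cite[A.1.2]{Mgu18}, and $H\phi=x^-$. In \eqref{eq:identity} we have $M=0$, and $\Delta_k\phi+p_k$ is nonnegative for player I and negative for player II. So player II secures $J\ge\phi$ by staying idle.

Starting from $(t,x)$, player I can wait until $t+\varepsilon$ and then move a nonpositive state to the point $x'>0$ with $(t+\varepsilon)\ell(x')=\pi/2$. This intervention has $\Delta_k\phi+p_k=0$, and the state stays positive afterwards. So player I secures $J\le\phi+\varepsilon x^-$.

Thus the value exists and is the smooth function $V=\phi$. But at $t=0$ and $x<0$ we have $V-\cM_1V=-1$ and $HV>0$, so the left side of \eqref{eq:qvi} is negative.
\end{example}

\begin{example}[The rival's impulses matter]\label{ex:nash}
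Let $S=\R$, $\mu=\sigma=\gamma=0$, $f_i=0$, $\cZ=\{1\}$ and $c_i=2$. Take $\phi_1=G_1=\frac12\cos\pi x$ and $\phi_2=G_2=-\cos\pi x$. Then $H_i\phi_i=0$, $\phi_1>\cM_1\phi_1$ and $\phi_2\ge\cM_2\phi_2$, with equality exactly at the even integers. The conditions listed in \cite[Theorem 6.1]{Mgu18} hold. From $x=0$, however, player II moves the state to $1$, so $J_1=-\frac12\ne\phi_1(0)$.
\end{example}

\section{Conclusion}

For smooth candidates, verification in an impulse game comes down to the signs of the last two terms in \eqref{eq:identity} and one application of Fatou's lemma. When a feedback saddle point exists, the same inequality leads back to the QVI under the hypotheses of Theorem \ref{thm:qvi}. We have not addressed the existence of a value or of smooth candidates.

\section{Appendix: Technical Conditions}

We compare Theorem \ref{thm:ver} with \cite[Theorem 5.1]{Mgu18}, whose conditions we mark with the prefix M. The conclusions are the same.

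\begin{itemize}
\item M(i) is (i). Conditions M(ii) and M(iii) are (ii) and (iii) with the boundaries $\partial D_2$ and $\partial D_1$ excepted. We read M(T1) as saying that the state spends no time on these boundaries, which is how the original proof treats them.
\item M(v) asks that $\phi(Y_s)\to G(Y_{\tau_S})$ as $s\uparrow\tau_S$. The original proof takes $\phi(Y)$ to have no jump at $\tau_S$, so this is (iv). Our form also permits exit by a jump.
\item M(vi) serves to define $\hat u$ and $\hat v$, and M(vii) contains (v). We need M(vii) only for the impulses that are actually applied.
\item M(T3) is the condition on $\phi^-$ in (T). The comment that follows M(T4) uses it as a bound on $|\phi|$, which suggests that both parts were intended. By Example \ref{ex:horn}, the condition on $\phi^+$ cannot be dropped.
\item M(iv), M(T2), the cost assumptions A.3 and A.4, and the existence and smoothness of the value are not used. Of M(T4) we keep only that $\phi$ lies in the domain of $\cL$. That condition and the integrability of the payments make explicit that It\^o's formula and $J$ are defined.
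\item As in the operators and the conclusion of \cite{Mgu18}, player I minimises. Terms of $\hat u$ and $\hat v$ that are set equal to $\tau_S$ after the play has ended are not counted as interventions.
\item In \cite{Mgu18} simultaneous impulses are added. Such impulses commute, so the proof of Theorem \ref{thm:ver} covers this convention: list the impulse of $\hat u$ first in the play $(\hat u,v)$, and that of $\hat v$ first in the play $(u,\hat v)$.
\end{itemize}

\end{document}
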